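# The Price of Non-Fractional Reinforcement Learning for Age-Minimal Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-average *Age of Information (AoI)* in mobile edge computing (MEC) is a ratio of two expectations. Fractional reinforcement learning (RL) handles this ratio with an outer loop that repeatedly retunes the cost of a task. We ask how well RL can do without this loop, using the best possible fixed cost. For task delays in $[1,R]$, we measure a cost by its worst-case AoI relative to the optimum. With one node and i.i.d. delays, an explicit cubic cost is exact. With offloading among i.i.d. nodes, no continuous cost with finite memory is exact, although the loss can be made arbitrarily small. Under Markov load that does not react to waiting, the best factor is $(R/16)^{1/3}$, up to an additive $12$. Under general load it is $\sqrt{3R}/4$, up to an additive $2$. The last guarantee comes from squaring the numerator of the standard non-fractional benchmark, which itself loses a factor of order $R$.

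## 1 Introduction

### Background and Motivations

MEC lets a mobile device hand its computational tasks to nearby edge nodes. In monitoring and control applications, the device needs the results to be fresh, and AoI measures this freshness (Kaul, Yates, and Gruteser 2012). After each task, the device makes an *updating* decision (how long to wait) and an *offloading* decision (where to process the next task).

Jin et al. (2024a) learn both decisions by RL. They observe that the average AoI is fractional, and that neither the instantaneous AoI nor the per-task average AoI is a valid immediate cost. They therefore use the cost of Dinkelbach (1967), whose quotient coefficient depends on the unknown environment and is learned in an outer loop.

The failure of two natural costs leaves open whether some other cost works. If one did, a standard RL algorithm could minimize AoI without modification. This leads to the following question.

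**Key Question.** *How close to the minimal AoI can a device get by minimizing an immediate cost that is fixed before the environment is known, and which cost should it use?*

### Solution Approach and Contributions

We define the *distortion* of a cost as the worst-case ratio between the AoI of its optimal policies and the minimal AoI. We then optimize over all continuous costs with finite memory. Our contributions are as follows.

- *Exact Cost for Updating:* With one node and i.i.d. delays, a parameter-free cubic cost has distortion $1$.
- *Impossibility for Offloading:* With three i.i.d. nodes, no cost has distortion $1$. For any number of such nodes, long memory approaches $1$, and a one-task cost achieves $3/2+\epsilon$.
- *Tight Bounds under Load Dynamics:* We determine the optimal distortion up to additive constants, for every delay range. The upper bounds use explicit one-task costs, and the lower bounds allow any finite memory.
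- *Comparison with Benchmarks:* The two costs discussed by Jin et al. have the worst possible order of distortion. In contrast, one measurement of the environment gives a constant factor when the load does not react to waiting.

## 2 Literature Review

**Age of Information:** Sun et al. (2017) derived optimal waiting policies for Markov delays, including a threshold rule for i.i.d. delays. Tang et al. (2023) learned this threshold by a Robbins–Monro recursion. Our cubic cost is, up to scale, an antiderivative of their increment. Obtaining a loss by such an integration is a standard idea in forecast evaluation (Gneiting 2011). Atasayar et al. (2025) and Akar, Cosandal, and Ulukus (2025) studied age-dependent route and server selection. Zhou, Tan, and Zhang (2026) studied edge selection under Markov congestion. *These works compute or learn a policy for the given delay statistics. They do not bound what a fixed cost can achieve.*

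**RL with Fractional Objectives:** Ren and Krogh (2005) studied Markov decision processes (MDPs) with fractional costs. Suttle et al. (2021) and Yu, Wan, and Sutton (2025) gave RL algorithms for ratio objectives. The closest works to ours are Jin et al. (2024a) and its multi-agent extension (Jin et al. 2024b). *These methods estimate the optimal ratio. To our knowledge, the loss from dispensing with that estimate has not been determined.*

**Expressivity of Rewards:** Abel et al. (2021) and Skalse and Abate (2023) exhibited objectives that Markov rewards cannot express. Le et al. (2024) showed that finite-memory rewards, evaluated by their long-run average, can express all $\omega$-regular objectives. We borrow the term distortion from voting theory (Procaccia and Rosenschein 2006). The last step of our impossibility proof is analogous to the fact that preferences with straight, non-parallel indifference curves have no concave utility (Reny 2013). *The expressivity results above concern exact representation, whereas we also obtain the optimal approximation factors.*

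## 3 System Model

### Device Model

We consider one generate-at-will device. Task $k$ has delay $Y_k\in[1,R]$, where $R>1$ is known. When task $k$ is completed, the device selects a waiting time $Z_{k+1}\ge0$ and a node $x_{k+1}$ for the next task. The local processor counts as a node. We write
$$W_k\triangleq Y_k+Z_{k+1}\in[Y_k,R]$$
for the *interval* between two task generations. Thus $R$ also limits waiting. Unlike Jin et al. (2024a), we assume that every task is completed.

### Edge Node Model

An *environment* consists of finite sets of nodes and load states, an initial law for $(s_0,Y_0)$, and a transition kernel $P(s_{k+1},Y_{k+1}\mid s_k,x_{k+1},W_k)$. A policy $\pi$ may use the whole history and private randomness. We study four nested classes of environments:

- $\mathcal E_1$: there is one node, and the delays are i.i.d.
- $\mathcal E_2$: the kernel depends only on the selected node.
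- $\mathcal E_3$: the kernel does not depend on $W_k$. This includes finite-state Markov delays as in Sun et al. (2017).
- $\mathcal E_4$: the kernel is arbitrary.

### Age of Information

The trapezoid area associated with task $k$ is
$$A_k\triangleq\tfrac12(W_k+Y_{k+1})^2-\tfrac12Y_{k+1}^2=W_kr_k,\qquad r_k\triangleq\tfrac12W_k+Y_{k+1}.$$
For a sequence $X_k$, let $\langle X\rangle\triangleq\frac1K\sum_{k=0}^{K-1}\mathbb E[X_k]$. Limits of these averages, and $o(1)$ terms, refer to $K\to\infty$. The average AoI and its optimal value are
$$\Delta(\pi)\triangleq\limsup\frac{\langle A\rangle}{\langle W\rangle},\qquad \Delta^*\triangleq\inf_\pi\Delta(\pi).$$
Both $r_k$ and $\Delta(\pi)$ lie in $[3/2,H]$, where $H\triangleq3R/2$.

### Problem Formulation

**Definition 1 (Immediate Cost).** A cost $c$ with *memory* $L$ charges task $k\ge L-1$ an amount $c_k$, which is a continuous function of the triples $(Y_j,W_j,Y_{j+1})$ for $k-L<j\le k$. Earlier tasks cost zero. The function may depend on $R$, but not on the environment.

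Let $C(\pi)\triangleq\limsup\langle c\rangle$ and $C^*\triangleq\inf_\pi C(\pi)$. This is the criterion that per-task discounting approximates as the discount factor tends to $1$. A policy is *$\eta$-optimal* if $C(\pi)\le C^*+\eta$.

**Definition 2 (Distortion).** The distortion of $c$ on $\mathcal E_i$ is
$$\operatorname{dist}_i(c)\triangleq\sup_{E\in\mathcal E_i}\ \lim_{\eta\downarrow0}\ \sup\left\{\frac{\Delta(\pi)}{\Delta^*}:\pi\text{ is $\eta$-optimal in }E\right\}.$$

Every distortion lies in $[1,R]$. Our goal is to minimize it over $c$. Note that Dinkelbach's cost $A_k-\Delta^*W_k$ is not admissible, because $\Delta^*$ depends on the environment.

## 4 Non-Fractional RL Framework

In this section, we first consider independent delays and then add load dynamics.

### Independent Delays

**Theorem 1 (Exact Cost for Updating).** *The cost*
$$c_k=W_k^3+\big((Y_{k+1}-W_k)^+\big)^3$$
*satisfies $\operatorname{dist}_1(c)=1$.*

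We prove Theorem 1 in Appendix A. The age-optimal policy minimizes each expected cost separately, so it is also optimal under every discount factor. Exactness is lost once the device can offload.

**Theorem 2 (Offloading among I.I.D. Nodes).** *Let $R>1$.*

*(a) Every cost with finite memory satisfies $\operatorname{dist}_2(c)>1$, even if only three-node environments are considered.*

*(b) The cost $c_k=\sum_{j=k-L+1}^kA_j\big/\sum_{j=k-L+1}^kW_j$ with $L=n^2$ satisfies $\operatorname{dist}_2(c)\to1$ as $n\to\infty$.*

*(c) For $\epsilon>0$, the memory-one cost*
$$c_k=Y_{k+1}^2+\epsilon\Big(W_k+\frac{Y_{k+1}^2}{4W_k}\Big)$$
*satisfies $\operatorname{dist}_2(c)\le3/2+O(\epsilon)$, where the implied constant depends only on $R$.*

We prove Theorem 2 in Appendix B. The obstruction in part (a) is algebraic. On a suitable family of policies, the average of any finite-memory cost is a polynomial, and no polynomial ranks these policies as the AoI does.

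### Edge Load Dynamics

Under load dynamics, memory no longer removes the loss.

**Theorem 3 (General Load).** *Every cost with finite memory satisfies $\operatorname{dist}_4(c)\ge\sqrt{3R}/4$. The memory-one cost $c_k=A_k^2/W_k$ satisfies*
$$\operatorname{dist}_4(c)\le\frac{\sqrt{3R}}4+2.$$

We prove Theorem 3 in Appendix C. The upper bound uses no Markov property, and its cost does not depend on $R$. The lower bound uses a load that reacts sharply to waiting. Excluding such reactions improves the exponent.

**Theorem 4 (Wait-Independent Load).** *Let $\rho\triangleq(R/16)^{1/3}$. Every cost with finite memory satisfies $\operatorname{dist}_3(c)\ge\rho$. This holds even for one node whose delays form a Markov chain on $\{1,R\}$. Conversely, there is a memory-one cost with*
$$\operatorname{dist}_3(c)\le\rho+12.$$

For $\rho<4$, the cost of Theorem 3 suffices. For $\rho\ge4$, let $a\triangleq3\rho$ and $f(w,y)\triangleq w(w/2+y)(w/2+y+a^2)$, and use
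$$c_k=f\big(\max\{W_k,a\},Y_{k+1}\big)+H\big(1+f(R,R)\big)(a-W_k)^+.\tag{1}$$

We prove Theorem 4 in Appendix D. The cube root comes from a conflict between two environments. During a long run of fast tasks, a finite-memory cost cannot tell whether congestion ever occurs. Waiting is wasteful if it never does, and necessary if it does. The minimum interval $a$ balances the two losses.

## 5 Performance Evaluation

We now compare these guarantees analytically with those of other methods. The proofs are in Appendix E.

**Non-Fractional Benchmarks:** Jin et al. (2024a) discuss the instantaneous AoI $Y_{k+1}$ and the ratio $A_k/W_k$. Since $A_k/W_k=W_k/2+Y_{k+1}$, both are linear costs.

**Proposition 1.** *For $R\ge2$, both costs have distortion at least $R/12$ on $\mathcal E_2$, and hence on $\mathcal E_3$ and $\mathcal E_4$.*

For example, at $R=1000$ the cost $A_k/W_k$ can lose a factor above $83$. The cost $A_k^2/W_k$ loses at most $15.7$, and no cost guarantees less than $13.6$ under general load.

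**One Measurement:** The barrier in Theorem 4 disappears as soon as one parameter may be fitted to the environment.

**Proposition 2.** *In an environment in $\mathcal E_3$, take an offloading policy that minimizes $\limsup\langle Y^2\rangle$, and let $\sigma^2$ be the minimum. Combined with $W_k=\max\{Y_k,\sigma\}$, it has AoI at most $6\Delta^*$.*

The following table summarizes Theorems 1–4.

| Environment | Infimum of the distortion over all costs |
|---|---|
| One i.i.d. node | $1$, attained |
| Several i.i.d. nodes | $1$, not attained |
| Wait-independent load | between $(R/16)^{1/3}$ and $(R/16)^{1/3}+12$ |
| General load | between $\sqrt{3R}/4$ and $\sqrt{3R}/4+2$ |

## 6 Conclusion

We have determined how well a fixed immediate cost can minimize AoI. The fractional outer loop is unnecessary for updating under i.i.d. delays. Under load dynamics, every fixed cost loses a polynomial factor, and explicit one-task costs are optimal up to additive constants.

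These results concern the policies that a cost makes optimal, and they do not address learning speed. Methods that discount by elapsed time lie outside our framework. Two questions remain open: the best memory-one distortion on $\mathcal E_2$, and the best distortion when the load arises specifically from exponential first-in-first-out queues.

## Appendix A: Proof of Theorem 1

Let $Y$ have the delay distribution, with mean $m$. The conditional expected cost of the interval $w$ is $\ell(w)=w^3+\mathbb E[((Y-w)^+)^3]$. Its derivative is strictly increasing on $[0,R]$, negative at $0$, and positive at $R$. Its unique zero $\beta$ satisfies
$$\beta^2=\mathbb E[((Y-\beta)^+)^2].\tag{2}$$
Hence $W_k^*=\max\{Y_k,\beta\}$ minimizes $\ell$ on $[Y_k,R]$. This is the threshold rule of Sun et al. (2017).

Since $\ell''\ge6$ on $[1,R]$, we have $\ell(W_k)\ge\ell(W_k^*)+3(W_k-W_k^*)^2$. The average $\langle\ell(W^*)\rangle$ converges and does not depend on the policy, so its limit is $C^*$. Thus every $\eta$-optimal policy satisfies $\limsup\langle(W-W^*)^2\rangle\le\eta/3$.

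By independence and (2),
$$\langle A-(\beta+m)W\rangle=\tfrac12\langle(W-\beta)^2-\beta^2\rangle=\tfrac12\langle(W-\beta)^2-(W^*-\beta)^2\rangle+o(1).$$
The last difference of squares lies in $[0,2R|W_k-W_k^*|]$. Therefore $\Delta^*=\beta+m$, and every $\eta$-optimal policy has AoI at most $\Delta^*+R\sqrt{\eta/3}$. $\square$

## Appendix B: Proof of Theorem 2

### Part (a)

**A family of policies.** Let $u=1$, $v=\min\{R,2\}$, and $m=(u+v)/2$. Node $0$ has delay uniform on $\{u,v\}$. Let $F$ be a finitely supported law on $(u,v)$, with mean $m_F$ and second moment $\mu_F$.

Define $\pi_F$ as the zero-wait policy that uses a node with law $F$ after delay $u$, and node $0$ otherwise. Its stationary delay law is $(\delta_u+\delta_v+F)/3$, where $\delta_y$ is the point mass at $y$. Its AoI is therefore $J_F=N_F/D_F$, with
$$N_F=\tfrac12(u^2+v^2+\mu_F)+um_F+m(v+m_F),\qquad D_F=u+v+m_F.$$
For two such laws $F$ and $G$, define
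$$\beta_F=J_F-m,\qquad q_F(y)=\tfrac12y^2-\beta_Fy,\qquad \phi_{F,G}(y)=y(m_G-m)+\mathbb E_G[q_F].$$

For $F=\delta_d$, direct calculation gives
$$\beta_{\delta_d}=\frac v2-\frac{(v-d)(u+d/2)}{u+v+d}.$$
This expression exceeds $m/2$ at $d=m$ and equals $v/2$ at $d=v$. Hence $q_{\delta_d}(d)+m(d-m)$ is negative at $d=m$ and positive at $d=v$. Fix a zero $d\in(m,v)$. Then $\beta_{\delta_d}<1$ and $\phi_{\delta_d,\delta_d}(y)=(d-m)(y-m)$.

By continuity, we can choose distinct $y_1,y_2,y_3\in(m,v)$ near $d$ such that all laws $F,G$ on these points satisfy
$$\beta_F<1,\qquad\phi_{F,G}(u)<0,\qquad\phi_{F,G}(y)>0\ \text{ for }y\in\{y_1,y_2,y_3,v\}.\tag{3}$$

**Strict optimality.** Take laws $F,F'$ with full support on $\{y_1,y_2,y_3\}$ and $J_F<J_{F'}$. Consider the environment with node $0$, two nodes with laws $F$ and $F'$, and $Y_0=u$.

Set $h(y)=q_F(y)$ for $y\ne u$, and $h(u)=q_F(u)+\phi_{F,F}(u)$. Then $h(u)+h(v)=N_F-J_FD_F=0$. After delay $y$, the Bellman residual of choosing interval $w$ and a node with law $G$ is
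$$\xi=\tfrac12w^2+wm_G-J_Fw+\mathbb E_G[h]-h(y).$$
At $w=y$, it takes the following values.

| | node $0$ | node $F$ | node $F'$ |
|---|---|---|---|
| $y=u$ | $-\phi_{F,F}(u)$ | $0$ | $D_{F'}(J_{F'}-J_F)$ |
| $y\ne u$ | $0$ | $\phi_{F,F}(y)$ | $\phi_{F,F'}(y)$ |

Moreover, $\partial\xi/\partial w\ge1-\beta_F>0$. By (3), there is $\kappa>0$ such that
$$\xi_k\ge\kappa\big(Z_{k+1}+\mathbf 1\{x_{k+1}\ne\pi_F(Y_k)\}\big).$$
The terms in $h$ telescope, so $\langle\xi\rangle=\langle A-J_FW\rangle+o(1)$. Thus $\Delta^*=J_F$. Furthermore, if $\Delta(\pi)\to J_F$ along a sequence of policies, then the average waiting time and the frequency of deviations from the nodes of $\pi_F$ tend to zero.

This implies $C(\pi)\to C(\pi_F)$. To see this, fix $n\ge L$. From task $k-n$ onward, run a second system under $\pi_F$, starting from $Y_{k-n}$ and sharing each node's delay samples. Unless $\pi$ deviates from the nodes of $\pi_F$ between tasks $k-n$ and $k$, the two systems have the same delays, and their intervals differ only by the waiting times. The delay chain of $\pi_F$ is finite, irreducible, and aperiodic. Hence the second system's expected cost at task $k$ tends to $C(\pi_F)$ as $n\to\infty$, uniformly in its starting point. Since $c$ is uniformly continuous, the claim follows by averaging over $k$, letting $\Delta(\pi)\to J_F$, and then letting $n\to\infty$.

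**The contradiction.** Suppose $c$ has distortion $1$ in all these environments. Policies with $C(\pi)\to C^*$ then have $\Delta(\pi)\to J_F$, so $C^*=C(\pi_F)$. The policy $\pi_{F'}$ cannot be optimal for $c$. Therefore
$$N_F/D_F<N_{F'}/D_{F'}\quad\Longrightarrow\quad C(\pi_F)<C(\pi_{F'}).\tag{4}$$

The stationary probability of each window of delays is a polynomial in the three masses of $F$. Since the $y_i$ are distinct, $(N_F,D_F)$ are affine coordinates for $F$, and they range over an open triangle $U$. Thus $C(\pi_F)=p(N_F,D_F)$ for a polynomial $p$.

By (4) and continuity, $p$ is constant on the intersection of $U$ with any line through the origin. A polynomial that is constant on a segment is constant on the whole line. Hence $p\equiv p(0,0)$ on $U$, which contradicts (4). $\square$

### A Restart Lemma

We write $\|\cdot\|$ for the supremum norm.

**Lemma 1.** *Fix an environment in $\mathcal E_2$. Let $g_k=g(Y_k,W_k,Y_{k+1})$ be continuous, and let $g^*=\inf_\pi\limsup\langle g\rangle$. Under any policy and after any history, the conditional expected sum of the next $n$ terms is at least $ng^*-2\|g\|$.*

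*Proof.* The continuation is an $n$-task policy that starts from some delay $y$. Run independent copies of it in consecutive blocks. In each block, pretend that the initial delay is $y$, and replace the first interval by the always feasible value $R$. Delays do not depend on intervals, so only the first term of each block changes, by at most $2\|g\|$. The resulting policy has average at least $g^*$. $\square$

### Part (b)

Let $g_k=A_k-\Delta^*W_k$, so that $g^*=0$ and $\|g\|\le RH$. Let $\bar g_k$ be the average of its last $L=n^2$ terms. Split these terms into $n$ blocks of length $n$.

By Lemma 1, each block sum has conditional mean at least $-2RH$. The centered block sums are martingale differences, each with second moment at most $(nRH)^2$. Hence, under every policy, the negative part of $\bar g_k$ satisfies
$$\mathbb E[\bar g_k^-]\le RH\,\frac{2n+n^{3/2}}{n^2}\le\theta\triangleq\frac{3RH}{\sqrt n}.$$

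The difference $c_k-\Delta^*$ equals $\bar g_k$ divided by an average interval, which lies in $[1,R]$. Therefore
$$\bar g_k/R-\bar g_k^-\le c_k-\Delta^*\le\bar g_k+\bar g_k^-.$$
Since $\langle\bar g\rangle=\langle g\rangle+o(1)$, the right inequality gives $C^*\le\Delta^*+\theta$. The left one then gives $\limsup\langle g\rangle\le R(2\theta+\eta)$ for every $\eta$-optimal policy. Its AoI is thus at most $\Delta^*+R(2\theta+\eta)$. $\square$

### Part (c)

Let $m_k$ and $\sigma_k^2$ be the first and second moments of the delay law of node $x_k$. Let $\sigma^2$ be the smallest second moment among all nodes.

**The optimum is at least $\sigma$.** Put $v_k=(\sigma-m_k)^+$. By the Cauchy–Schwarz inequality,
$$\sigma_k\,\mathbb E[((Y_k-\sigma)^+)^2\mid x_k]^{1/2}\ge\mathbb E[Y_k(Y_k-\sigma)\mid x_k]=\sigma_k^2-\sigma m_k\ge\sigma_k(\sigma-m_k).$$
Thus $\mathbb E[((Y_k-\sigma)^+)^2]\ge\mathbb E[v_k^2]$ for $k\ge1$. Since $W_k-v_{k+1}\ge Y_k-\sigma$,
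$$\mathbb E[A_k-\sigma W_k]\ge\tfrac12\mathbb E[(W_k-v_{k+1})^2-v_{k+1}^2]\ge\tfrac12\mathbb E[v_k^2-v_{k+1}^2].$$
Summing over $k$ gives $\Delta^*\ge\sigma$.

**Near-optimal policies for $c$.** Let $\pi$ be $\eta$-optimal. Since $C^*\le\sigma^2+2\epsilon R^2$, we have
$$\limsup\langle\sigma_{k+1}^2-\sigma^2\rangle\le2\epsilon R^2+\eta.$$

On $[Y_k,R]$, the function $w+\sigma_{k+1}^2/(4w)$ has second derivative at least $1/(2R^3)$ and minimizer $W_k^*=\max\{Y_k,\sigma_{k+1}/2\}$. Replace $W_k$ by $W_k^*$ while keeping the nodes chosen by $\pi$. By Lemma 1, the new policy has $\liminf\langle c\rangle\ge C^*$. Hence
$$\limsup\langle(W-W^*)^2\rangle\le4R^3\eta/\epsilon.$$

Let $V_k=\max\{Y_k,\sigma/2\}$. For small $\eta$, the last two bounds show that $\langle|W-V|\rangle$ and $\langle\sigma_{k+1}-\sigma\rangle$ are $O(\epsilon)+o(1)$. Up to errors of this size,
$$\begin{aligned}\langle A-\tfrac32\sigma W\rangle&=\big\langle\tfrac12V^2+(V-\tfrac\sigma2)m_{k+1}+\tfrac\sigma2m_{k+1}-\tfrac32\sigma V\big\rangle\\&\le\tfrac12\langle V^2-\sigma V+\sigma Y-\sigma^2\rangle\le\tfrac12\langle Y^2-\sigma^2\rangle.\end{aligned}$$
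The first inequality uses $m_{k+1}\le\sigma_{k+1}$ and $\langle m_{k+1}\rangle=\langle Y\rangle+o(1)$. The second uses $V_k^2-\sigma V_k\le Y_k^2-\sigma Y_k$. The last expression is $O(\epsilon)+o(1)$, so $\Delta(\pi)\le\frac32\sigma+O(\epsilon)$. $\square$

## Appendix C: Proof of Theorem 3

**Lemma 2.** *Let $Q=\langle A^2/W\rangle=\langle Wr^2\rangle$.*

*(i) If $W_k\ge a\ge1$ for all $k$, then $\langle A\rangle/\langle W\rangle\le\frac32a+\frac12\sqrt{Q/a}+R/K$.*

*(ii) If $\langle A\rangle\le\gamma\langle W\rangle$ with $\gamma<H$, then $Q\le\dfrac{H\gamma^2}{2(1-\gamma/H)^2}$.*

*Proof.* (i) Let $D=\langle W\rangle$. Since $Y_{k+1}\le W_{k+1}$, we have $\langle r\rangle\le\frac32D+R/K$. By the Cauchy–Schwarz inequality,
$$\langle A\rangle=a\langle r\rangle+\langle(W-a)r\rangle\le\tfrac32aD+aR/K+\sqrt{(D-a)Q}.$$
Divide by $D$, and use $D\ge a$ and $D\ge2\sqrt{a(D-a)}$.

(ii) Let $t=\gamma/(1-\gamma/H)$, so that $tH=\gamma(t+H)$. Then
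$$W_kr_k^2=(t+H)(A_k-\gamma W_k)+W_k(t-r_k)(H-r_k).$$
The first term has nonpositive average. The second is nonpositive if $r_k\ge t$. Otherwise, since $W_k\le2r_k$, it is at most $2Hr_k(t-r_k)\le Ht^2/2$. $\square$

### Upper Bound

Let $\lambda$ be the distortion of $A_k^2/W_k$ in a given environment. We may assume $\lambda>1$, and then $\Delta^*/H\le1/\lambda<1$. Applying Lemma 2(ii) with $\gamma\downarrow\Delta^*$ gives
$$C^*\le\frac{H(\Delta^*)^2}{2(1-1/\lambda)^2}.$$
Lemma 2(i) with $a=1$ gives $\lambda\Delta^*\le\frac32+\frac12\sqrt{C^*}$. Since $\Delta^*\ge3/2$, we obtain
$$\lambda-2\le(\lambda-1)(1-1/\lambda)\le\tfrac12\sqrt{H/2}=\sqrt{3R}/4.$$

### Lower Bound

The bound is trivial for $R\le16/3$. Otherwise, let $T=\sqrt{3R}\in(1,R]$.

Consider one node whose delays repeat a pattern of $n_1$ values $1$ followed by $n_2$ values $R$. The first interval selects a *mode*, which must be $1$ or $T$. Every later interval that follows a unit delay must equal the mode. After the first violation of these rules, all delays equal $R$. This environment has finitely many load states.

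Every sample path stays in mode $1$, stays in mode $T$, or contains a violation. Each type has a fixed average cost, so one of the three corresponding deterministic policies is optimal for $c$.

First take $n_2=0$. The three AoI values are $3/2$, $T/2+1$, and $H$. Unless mode $1$ is strictly cheaper than mode $T$, the distortion exceeds $T/3$, and we are done.

Otherwise, take $n_1=\lceil Rn_2\rceil$ and let $n_2\to\infty$. Both modes incur the same costs inside the runs of delay $R$. Only a vanishing fraction of windows meet two runs. Mode $1$ is therefore still strictly cheaper than mode $T$ for large $n_2$. The AoI values of the two modes tend to
$$\frac{\frac32R+\frac32R^2}{2R}=\frac{3(R+1)}4\qquad\text{and}\qquad\frac{R(\frac12T^2+T)+\frac32R^2}{RT+R}=T.$$
A violation gives AoI $H\ge3(R+1)/4$. Hence $\operatorname{dist}_4(c)\ge3(R+1)/(4T)>\sqrt{3R}/4$. $\square$

## Appendix D: Proof of Theorem 4

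### Lower Bound

Let $\lambda\ge1$ be the distortion of $c$ over one-node environments with Markov delays in $\{1,R\}$. Suppose $\lambda<\rho$. Then $R>16\lambda^3\ge16\lambda$. Set $\tau=3\lambda-1$.

**Constant delays.** Let $g$ be the optimal average cost when $Y_k\equiv1$. In this environment, $\Delta^*=3/2$ and $\Delta(\pi)\ge1+\frac12\limsup\langle W\rangle$. By Definition 2, there is $\eta>0$ such that every $\eta$-optimal policy has AoI at most $\frac32\lambda+\frac12$, and hence $\limsup\langle W\rangle\le\tau$.

Repeat any finite sequence of intervals periodically, and let $\bar w$ and $\bar c$ be the resulting average interval and cost. Then
$$\bar c-g\ge\frac\eta R(\bar w-\tau).\tag{5}$$
Indeed, $\bar c\ge g$ always holds, and $\bar w>\tau$ implies $\bar c>g+\eta$.

**Slowly varying delays.** Let $p=\tau/R$. Consider the stationary chain that moves from $1$ to $R$ with probability $\epsilon p$, and from $R$ to $1$ with probability $\epsilon(1-p)$. It has $\Pr(Y_k=R)=p$ and switches at most $\epsilon$ times per task in expectation. Below, implied constants do not depend on $\epsilon$ or on the policy.

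Let $g'$ be the value of $c$ when all its arguments equal $R$. Partition the first $K$ tasks into maximal runs of equal delays. In a run of delay $R$, the intervals must equal $R$, so all but at most $L$ costs equal $g'$. In a run of unit delays, all but at most $L$ costs agree with those of the periodic repetition of that run's intervals. Applying (5) to each run of unit delays gives
$$C(\pi)\ge(1-p)g+pg'+\frac\eta R\limsup\big\langle(W-\tau)\mathbf 1\{Y=1\}\big\rangle-2L\|c\|\epsilon.\tag{6}$$

On the other hand, the device can simulate an $\epsilon$-optimal policy for constant delays, independently of the actual delays, and use its $k$th interval whenever $Y_k=1$. A window contains a switch with probability at most $L\epsilon$. Thus
$$C^*\le(1-p)g+pg'+O(\epsilon).$$

Together with (6), this shows that every $\epsilon$-optimal policy satisfies
$$\limsup\langle W\rangle\le(1-p)\tau+pR+O(\epsilon)\le2\tau+O(\epsilon).$$
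Consecutive delays $R$ alone give $\langle A\rangle\ge\frac32R^2p(1-\epsilon)=\frac32\tau R(1-\epsilon)$. Every $\epsilon$-optimal policy therefore has AoI at least $3R/4-O(\epsilon)$.

**A better policy.** Let $T=\sqrt{3\tau R}\in[1,R]$ and $W_k=\max\{Y_k,T\}$. Then $\langle W\rangle\ge T$ and
$$\langle A\rangle\le\tfrac12T^2+T+\tfrac32\tau R+O(\epsilon)=T^2+T+O(\epsilon).$$
Thus $\Delta^*\le T+1+O(\epsilon)$. Letting $\epsilon\to0$ gives $\lambda\ge3R/(4(T+1))$.

Since $\lambda\le R/4$, we have $T^2=9\lambda R-3R\le(3\sqrt{\lambda R}-1)^2$. It follows that $\lambda\ge R/(4\sqrt{\lambda R})$, that is, $\lambda^3\ge R/16$. This contradicts $\lambda<\rho$.

### Upper Bound

If $\rho<4$, Theorem 3 gives distortion at most $\sqrt3\rho^{3/2}+2$. This is at most $\rho+12$ by convexity, since the inequality holds at $\rho=0$ and $\rho=4$.

Now let $\rho\ge4$ and use the cost (1). Recall that $a=3\rho$, and note that $H=24\rho^3$. If $\Delta^*\ge H/\rho$, the distortion is at most $\rho$. Otherwise, fix $\gamma\in(\Delta^*,H/\rho)$.

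Every policy $\pi$ has a *raised* version $\tilde\pi$, which simulates $\pi$ and replaces $W_k$ by $\max\{W_k,a\}$. In $\mathcal E_3$, raising does not change the law of the delays.

**Bounding $C^*$.** Take a policy with AoI below $\gamma$. For large $K$,
$$\langle W\rangle^2\le\langle W^2\rangle\le2\langle A\rangle\le2\gamma\langle W\rangle.$$
Hence $\langle A\rangle\le2\gamma^2$ and $\langle Y_{k+1}^2\rangle\le4\gamma^2+o(1)$. Lemma 2(ii) gives $Q\le q\gamma^2$, where $q\triangleq12\rho^3/(1-1/\rho)^2$.

The raised policy pays at most $f(W_k,Y_{k+1})+f(a,Y_{k+1})$ for task $k$. The first term has average $Q+a^2\langle A\rangle$. By Minkowski's inequality, $\langle(a/2+Y_{k+1})^2\rangle^{1/2}\le b+o(1)$, where $b\triangleq a/2+2\gamma$. Therefore
$$C^*\le B\triangleq(q+2a^2)\gamma^2+ab(b+a^2).$$

**Bounding the AoI.** Let $\pi$ be $\eta$-optimal with $\eta\le1$. Since $C^*\le f(R,R)$, the penalty in (1) gives $\limsup\langle(a-W)^+\rangle\le1/H$. Raising increases $\langle W\rangle$ by $\langle(a-W)^+\rangle$ and does not decrease $\langle A\rangle$. Since $\langle A\rangle/\langle W\rangle\le H$, it follows that
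$$\Delta(\pi)\le z+1,\qquad z\triangleq\Delta(\tilde\pi).$$

We also have $C(\tilde\pi)\le C(\pi)\le B+\eta$. Jensen's inequality with weights $W_k$, and Lemma 2(i), respectively give
$$az(z+a^2)\le B+\eta,\qquad z\le\tfrac32a+\tfrac12\sqrt{(B+\eta)/a}.\tag{7}$$
The resulting bounds on $z$ are continuous in $\eta$, so we may set $\eta=0$.

*Case $3/2\le\gamma\le\rho$.* The first inequality in (7) reads
$$(z-b)(z+b+a^2)\le(q+2a^2)\gamma^2/a.$$
Since $(q+2a^2)/a^3\le\frac{64}{81}+\frac16<1$, we get $z\le b+\gamma^2$. By convexity in $\gamma$,
$$\frac z\gamma\le\frac{3\rho}{2\gamma}+2+\gamma\le\rho+\frac72.$$

*Case $\gamma>\rho$.* Here $b\le\frac72\gamma$, and
$$\frac B{4a\gamma^2}\le\Big(\rho+\frac43\Big)^2+\frac{3\rho}2+\frac{49}{16}+\frac{63\rho}8\le\Big(\rho+\frac{13}2\Big)^2.$$
The second inequality in (7) gives $z/\gamma\le\frac92+\rho+\frac{13}2=\rho+11$.

In both cases $(z+1)/\gamma\le\rho+12$. Letting $\gamma\downarrow\Delta^*$ completes the proof. $\square$

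## Appendix E: Proofs of Propositions 1 and 2

**Proposition 1.** Let node $1$ have delay $R$ with probability $1/R$, and delay $1$ otherwise. Its mean is $m=2-1/R$, and its second moment is $\mu\ge R$. Let node $2$ have constant delay $2$. Using node $1$ without waiting is optimal for both costs, and it has AoI $m+\mu/(2m)>R/4$. Using node $2$ without waiting has AoI $3$. $\square$

**Proposition 2.** The minimizing offloading policy exists because it solves a finite average-cost MDP. Every policy satisfies
$$\frac{\langle A\rangle}{\langle W\rangle}\ge\frac{\langle W^2\rangle}{2\langle W\rangle}\ge\tfrac12\langle W^2\rangle^{1/2}\ge\tfrac12\langle Y^2\rangle^{1/2},$$
so $\Delta^*\ge\sigma/2$.

Next, $W_kY_{k+1}\le(W_k^2+W_{k+1}^2)/2$ implies $\langle A\rangle\le\frac32\langle W^2\rangle+o(1)$. The stated policy has $W_k\ge\sigma$ and $W_k^2\le\sigma W_k+Y_k^2$. Its AoI is therefore at most $\frac32(\sigma+\sigma)=3\sigma\le6\Delta^*$. $\square$
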